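\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\EVaR}{\mathrm{EVaR}}

\begin{document}
\begin{frontmatter}

\title{Tunneling under Coherent Risk Constraints:\\ How Long a Risk-Averse Plan Takes to Pass through a Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Risk-averse motion planners often bound, at each instant, a coherent risk measure of the depth to which the robot penetrates an obstacle. A plan can obey all of these bounds and still pass through a wall with probability one, by making the moment of passage random. We study the least time this takes for a speed-limited point robot among static polyhedral obstacles, under any law-invariant coherent risk measure. For one wall, a uniformly random delay is optimal up to the ordinary travel time. If the free space has $R$ components, then, up to travel time, the least time is within a factor $O(\log R)$ of an explicit shortest-path distance. The constant depends on neither the risk measure nor the dimension, and the logarithm cannot be removed. For conditional value-at-risk (CVaR) and entropic value-at-risk (EVaR) we find the exact asymptotics as the tolerance $\epsilon$ vanishes: the time is linear in $1/\epsilon$ for the first and exponential in $1/\epsilon$ for the second. Finally, for a finely sampled scalar integrator with bounded input and binary noise, affine disturbance feedback tunnels in the optimal order of steps, whereas its simplified (Toeplitz) form needs the square of that number.
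\end{abstract}

\end{frontmatter}

\section{Introduction}

A robot that plans under uncertainty needs a numerical definition of safety. One popular definition starts from the penetration depth, that is, the distance from the robot to the free space. The planner applies a coherent risk measure \cite{artzner} to this depth and keeps the result below a tolerance at every step of the horizon. Unlike a chance constraint, this distinguishes a graze from a deep collision.

In \cite{hakobyan}, the authors imposed such constraints using CVaR. Later versions used Wasserstein ambiguity sets \cite{hakobyanyang} and EVaR \cite{dixitevar}; see \cite{survey} for a survey. Dixit, Ahmadi and Burdick \cite{dixit} treated a general class of coherent risk measures and added process noise. They optimized over the simplified affine disturbance feedback (SADF) policies of \cite{zhang}, a subclass of the affine policies of \cite{goulart}. With feedback, the planner controls the spread of the trajectory as well as its mean. Since penetration depth is not convex, increasing the spread can lower the risk.

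It is known that constraints imposed separately at each time do not give the same guarantee for the whole trajectory. In \cite[Remark 2]{lew}, the authors make this point for CVaR and move the supremum over time inside the risk measure. For chance constraints the usual link is Boole's inequality \cite{blackmore}, which deteriorates as the time grid is refined; continuous-time bounds on collision probability are given in \cite{patil}. It is also known that randomization can improve constrained stochastic controllers \cite{ono}, and that greater uncertainty can reduce a computed collision probability. The latter effect is called dilution in satellite conjunction analysis \cite{balch}.

This paper asks whether a plan that satisfies the risk constraints of \cite{dixit} can reach a goal that is completely walled off, and if so, how quickly. We call such a passage \emph{tunneling}. To our knowledge, the time it requires has not been studied. The answers are expressed through one number, the \emph{dilution length} $\Lambda_\epsilon(r)$. It is the length over which the robot's position must be spread uniformly for a wall of half-width $r$ to have risk at most $\epsilon$. For law-invariant coherent risk measures and unit speed, we prove the following.
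\begin{itemize}
\item On a mission of duration $T$ that starts and ends in free space, the expected number of separate penetrations to depth $r$ is at most $T/\Lambda_\epsilon(r)$. This rate is optimal for every such risk measure (Theorem~\ref{thm:rate}).
\item Among static polyhedral obstacles, the tunneling time is at most a shortest-path distance with weights $\Lambda_\epsilon$, plus travel time. It is at least that distance divided by $120\ln R$, where $R$ is the number of components of the free space. The order $\ln R$ is optimal (Theorem~\ref{thm:main}).
\item For CVaR and EVaR the shortest-path distance is asymptotically exact as $\epsilon\to0$, and has a closed form (Theorem~\ref{thm:examples}).
\item For a scalar integrator, arbitrarily small binary process noise supplies all the randomness needed. With step size $h\to0$ and $\Lambda_\epsilon(r)\ge4r$, affine feedback needs on the order of $\Lambda_\epsilon(r)/h$ steps, and SADF needs on the order of $(\Lambda_\epsilon(r)/h)^2$ (Theorem~\ref{thm:policy}).
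\end{itemize}

The main difficulty in the lower bounds is that a risk measure is nonlinear in the distribution, so the constraints cannot simply be averaged over time. Instead we find one instant that is at least as bad as uniform spreading for all of these risk measures at once. The argument is a second-order analogue of the cycle lemma \cite{dvoretzky}. We also borrow from work on nearest neighbor metrics. We cut paths into pieces of length proportional to their depth, in the spirit of \cite{cohen}, and Theorem~\ref{thm:examples} uses an identity of Chu, Miller and Sheehy \cite{chu}.

Section~\ref{sec:prelim} collects the published results we use, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the four theorems. Section~\ref{sec:num} evaluates the formulas on an example, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\textbf{Notation: } We write $|\cdot|$ for the Euclidean norm, $x^+=\max\{x,0\}$, and $a\sim b$ when $a/b\to1$. The infimum of the empty set is $\infty$. The letter $t$ denotes continuous time and $k$ a discrete step.

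\section{Preliminaries}\label{sec:prelim}

Risk measures act on bounded random variables on a standard atomless probability space.

\begin{defn}[Law-invariant coherent risk measure]
A map $\rho$ is coherent if it is monotone, subadditive and positively homogeneous, and satisfies $\rho(X+c)=\rho(X)+c$ for constants $c$. It is law-invariant if $\rho(X)$ depends only on the distribution of $X$.
\end{defn}

Law invariance lets us apply $\rho$ to variables on any probability space. Coherence gives $|\rho(X)-\rho(X')|\le\esssup|X-X'|$. We also use monotonicity in the increasing convex order.

\begin{fact}[{\cite[Section 4.5]{follmer}, \cite{jouini}}]\label{fact:icx}
Let $\rho$ be law-invariant and coherent, and let $X,X'\ge0$ be bounded. If $\E(X-c)^+\le\E(X'-c)^+$ for all $c\ge0$, then $\rho(X)\le\rho(X')$.
\end{fact}

The weight that $\rho$ gives to arbitrarily rare events is
\[
\phi:=\inf\{\rho(\mathbf 1_A):\Prob(A)>0\}\in[0,1].
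\]

\subsection{Three risk measures}

Fix $\alpha\in(0,1)$, and put $\beta=1-\alpha$ and $\kappa=\ln(1/\beta)$. The examples used in \cite{dixit} are CVaR, EVaR \cite{ahmadijavid}, and the risk measure based on total variation distance (TVD):
\begin{align*}
\CVaR_\beta(X)&=\min_{z\in\mathbb R}\big\{z+\beta^{-1}\E(X-z)^+\big\},\\
\EVaR_\beta(X)&=\inf_{s>0}s^{-1}\big(\kappa+\ln\E e^{sX}\big),\\
\mathrm{TVD}_\alpha(X)&=\alpha\esssup X+\beta\,\CVaR_\beta(X).
\end{align*}
The minimum in the first line is attained at a quantile of $X$, and $\CVaR_\beta$ is the mean of the upper $\beta$-tail. We have $\phi=0$ for CVaR and EVaR, and $\phi=\alpha$ for TVD.

\subsection{The nearest neighbor metric}

\begin{fact}[Chu, Miller and Sheehy \cite{chu}]\label{fact:cms}
Let $P\subset\mathbb R^n$ be finite and $a,b\in P$. The infimum of the arc-length integral $\int\dist(\cdot,P)\,ds$ over piecewise $C^1$ paths from $a$ to $b$ equals the minimum of $\frac14\sum_i|p_i-p_{i-1}|^2$ over finite sequences in $P$ from $a$ to $b$.
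\end{fact}

\section{Problem Statement}\label{sec:problem}

The following two assumptions are in force throughout.

\begin{assumption}[Risk]
The risk measure $\rho$ is law-invariant and coherent, and the tolerance $\epsilon$ is positive.
\end{assumption}

\begin{assumption}[Environment]\label{as:env}
The safe set $\Sset\subset\mathbb R^n$ is the complement of the interiors of finitely many fixed convex polyhedra. Its connected components $\Sset_1,\dots,\Sset_R$ are called \emph{rooms}, and $R\ge2$. The robot starts at $y_0\in\Sset_1$ and must reach $\Sset_R$.
\end{assumption}

The penetration depth is the $1$-Lipschitz function $\zeta(y)=\dist(y,\Sset)$. For one obstacle it is the depth used in \cite{dixit}. For several it is at least the depth into each one, so the plans we construct also satisfy the obstacle-by-obstacle constraints of \cite{dixit}.

Each room is a connected finite union of closed polyhedra. Hence any two of its points are joined by a polygonal path inside it, and for $i\ne j$ the half-width $r_{ij}=\frac12\dist(\Sset_i,\Sset_j)$ is positive and attained. A \emph{route} $\gamma$ is a sequence of distinct rooms from $\Sset_1$ to $\Sset_R$, and a \emph{hop} is a pair of consecutive rooms. We write $r\in\gamma$ for the half-widths of the hops, with multiplicity. The bottleneck is
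\[
\bar r=\min_\gamma\max_{r\in\gamma}r .
\]
Among the routes that attain this minimum, let $m$ be the least number of hops of half-width $\bar r$.

For each route, fix a polygonal path from $y_0$ that makes each hop along a shortest segment and otherwise stays in $\Sset$. Let $C$ be the greatest length of these finitely many paths. It bounds the ordinary travel time and does not depend on $\rho$ or $\epsilon$. We choose units in which the speed limit is one.

\begin{problem}
A \emph{plan} of duration $T$ is a random $1$-Lipschitz path $Y:[0,T]\to\mathbb R^n$ with $Y_0=y_0$ and $Y_T\in\Sset_R$ almost surely, such that
\begin{equation}\label{eq:risk}
\rho\big(\zeta(Y_t)\big)\le\epsilon\qquad\text{for all }t\in[0,T].
\end{equation}
Find the \emph{tunneling time} $T_\epsilon$, the infimum of the durations of all plans.
\end{problem}

The source of the randomness is left open here. Section~\ref{sec:policy} obtains it from process noise in discrete time.

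\section{Tunneling Times}\label{sec:main}

We first define the dilution length and show that it limits the rate of deep penetrations. We then bound $T_\epsilon$ for general risk measures, specialize to the three examples, and finally restrict the policy class.

\subsection{The dilution length}

Let $V$ be uniform on $[-\frac12,\frac12]$. For $r>0$ and $L\ge2r$, set $Z_{r,L}=(r-L|V|)^+$. This is the depth into a wall of half-width $r$ of a robot spread uniformly over a length $L$ centered on the wall. For $0\le c\le r$,
\begin{equation}\label{eq:Z}
\Prob(Z_{r,L}>c)=\frac{2(r-c)}{L},\qquad \E(Z_{r,L}-c)^+=\frac{(r-c)^2}{L}.
\end{equation}
Comparing tails gives
\begin{equation}\label{eq:density}
\rho\big((r-|X|)^+\big)\le\rho(Z_{r,L})\qquad\text{whenever $X$ has a density bounded by }1/L.
\end{equation}

\begin{defn}[Dilution length]
$\Lambda_\epsilon(r)=\inf\{L\ge2r:\rho(Z_{r,L})\le\epsilon\}$.
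\end{defn}

\begin{lem}[Properties of the dilution length]\label{lem:basic}
The function $\Lambda_\epsilon(r)$ is nondecreasing in $r$, and the infimum is attained when it is finite. If $\epsilon<\phi r$, then $\Lambda_\epsilon(r)=\infty$. If $\epsilon>\phi r$, then $\Lambda_\epsilon(r)<\infty$, we have $\rho(Z_{r,L})<\epsilon$ for every $L>\Lambda_\epsilon(r)$, and $\Lambda_{\epsilon+h}(r)\to\Lambda_\epsilon(r)$ as $h\downarrow0$.
\end{lem}
\begin{proof} See \ref{app:basic}. \end{proof}

\subsection{The rate of deep penetrations}

A planner might try to beat uniform spreading by sending probability through the wall in bursts. The next lemma rules this out. Its point is that a single $t$ works for all $s$.

\begin{lem}[A worst instant]\label{lem:instant}
Let $\mu$ be a finite positive measure of mass $M$ on $[r,T-r]$. There exists $t\in[0,T]$ such that
\[
\int(s-|t-\tau|)^+\,\mu(d\tau)\ge\frac{Ms^2}{T}\qquad\text{for all }s\in[0,r].
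\]
\end{lem}
\begin{proof} See \ref{app:instant}. \end{proof}

For a continuous depth profile on $[0,T]$, let $n_r$ be the largest number of instants, pairwise at least $2r$ apart, at which the depth is at least $r$.

\begin{thm}[Sharp penetration rate]\label{thm:rate}
Let $(\zeta_t)_{t\in[0,T]}$ be a nonnegative process with $1$-Lipschitz paths, $\zeta_0=\zeta_T=0$, and $\rho(\zeta_t)\le\epsilon$ for all $t$. Then, for every $r>0$,
\begin{equation}\label{eq:rate}
\Prob\Big(\max_t\zeta_t\ge r\Big)\le\E n_r\le\frac{T}{\Lambda_\epsilon(r)} .
\end{equation}
For each $r$ and $T\ge2r$, some such process has $\E n_r=(T-2r)/\Lambda_\epsilon(r)$.
\end{thm}

\begin{proof}
Let $\tau_1$ be the first time at which $\zeta_t\ge r$, and let $\tau_{i+1}$ be the first such time that is at least $\tau_i+2r$. This greedy choice produces exactly $n_r$ times. They lie in $[r,T-r]$, so $2rn_r\le T$. Let $\mu$ be their expected counting measure, whose mass is $M=\E n_r$. We may assume $M>0$. Put $L=T/M\ge2r$.

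The Lipschitz property gives $\zeta_t\ge r-|t-\tau_i|$ for each $i$, and the intervals $(\tau_i-r,\tau_i+r)$ are disjoint. Hence, for $0\le c\le r$,
\[
(\zeta_t-c)^+\ge\sum_i\big(r-c-|t-\tau_i|\big)^+ .
\]
Take expectations at the instant $t$ given by Lemma~\ref{lem:instant}. By \eqref{eq:Z},
\[
\E(\zeta_t-c)^+\ge\frac{(r-c)^2}{L}=\E(Z_{r,L}-c)^+ .
\]
For $c>r$ we have $\E(Z_{r,L}-c)^+=0$. Fact~\ref{fact:icx} now gives $\rho(Z_{r,L})\le\rho(\zeta_t)\le\epsilon$. Thus $L\ge\Lambda_\epsilon(r)$, which proves \eqref{eq:rate}.

For the last claim we may assume that $L=\Lambda_\epsilon(r)$ is finite. Let $U$ be uniform on $[0,L]$, and let $\zeta_t$ be the sum of $(r-|t-\tau|)^+$ over $\tau\in(U+L\mathbb Z)\cap[r,T-r]$. The distance from a fixed $t$ to $U+L\mathbb Z$ has the law of $L|V|$, so $\rho(\zeta_t)\le\rho(Z_{r,L})\le\epsilon$. The expected number of peaks is $(T-2r)/L$.
\end{proof}

Theorem~\ref{thm:rate} does not use Assumption~\ref{as:env}. It applies to any dynamics and to randomly moving obstacles, with $vT$ in place of $T$, provided the depth changes at a rate of at most $v$.

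\subsection{General environments}

Define the shortest-path distance
\[
D_\epsilon=\min_\gamma\sum_{r\in\gamma}\Lambda_\epsilon(r).
\]
A plan need not follow a route, since it may cut corners or travel inside obstacles. The next lemma replaces an arbitrary path by a route. It loses a constant factor in the number of crossings and nothing in their depth. This matters because $\Lambda_\epsilon(r)$ can grow exponentially in $r$ or become infinite.

\begin{lem}[From paths to routes]\label{lem:route}
For every $1$-Lipschitz path $y:[0,T]\to\mathbb R^n$ from $\Sset_1$ to $\Sset_R$, there is one route which, for every $r>0$, has at most $24\,n_r$ hops of half-width at least $r$. Here $n_r$ refers to the profile $\zeta(y_t)$.
\end{lem}
\begin{proof} See \ref{app:route}. \end{proof}

\begin{thm}[Tunneling time]\label{thm:main}
For every law-invariant coherent $\rho$, every $\epsilon>0$ and every environment in any dimension,
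\begin{equation}\label{eq:main}
\max\Big\{\Lambda_\epsilon(\bar r),\ \frac{D_\epsilon}{120\ln R}\Big\}\le T_\epsilon\le D_\epsilon+C .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $T_\epsilon$ is finite if $\epsilon>\phi\bar r$, and infinite if $\epsilon<\phi\bar r$.
\item[(b)] If $R=2$, then $\Lambda_\epsilon(\bar r)\le T_\epsilon\le\Lambda_\epsilon(\bar r)+C$.
\item[(c)] There is a fixed law-invariant coherent $\rho$, and there are environments on the line with arbitrarily large $R$, for which $T_\epsilon\le183\,D_\epsilon/\ln R<\infty$ for all sufficiently small $\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bound.} Suppose $D_\epsilon<\infty$, and follow the polygonal path of an optimal route. Give each hop of half-width $r$ its own time window, of length $\Lambda_\epsilon(r)+2r$. In that window the robot waits for a time uniform on $[0,\Lambda_\epsilon(r)]$, crosses at unit speed, and waits until the window ends. Its depth is at most $(r-|t-\tau|)^+$, where $\tau$ is the time at which it passes the midpoint. So \eqref{eq:risk} follows from \eqref{eq:density}. The total duration is at most $D_\epsilon+C$.

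\emph{Lower bounds.} Take a plan of duration $T$. Lemma~\ref{lem:route} assigns a route $\gamma$ to each sample path. The choice can be made measurably, because there are finitely many routes and only the finitely many counts $n_{r_{ij}}$ matter. Every route has a hop of half-width at least $\bar r$. Hence $n_{\bar r}\ge1$ almost surely, and \eqref{eq:rate} gives $T\ge\Lambda_\epsilon(\bar r)$.

Put $A=24T$. For $\lambda>0$, apply Lemma~\ref{lem:route} and \eqref{eq:rate} at the smallest $r_{ij}$ with $\Lambda_\epsilon(r_{ij})\ge\lambda$, if there is one. Since a route has at most $R-1$ hops, we get
\[
\E\,\#\{r\in\gamma:\Lambda_\epsilon(r)\ge\lambda\}\le\min\{R-1,\ A/\lambda\}.
\]
In particular, with probability at least $\frac12$ every hop of $\gamma$ has $\Lambda_\epsilon(r)<2A$. Therefore
\[
\frac{D_\epsilon}{2}\le\E\sum_{r\in\gamma}\min\{\Lambda_\epsilon(r),2A\}
\le\int_0^{2A}\min\Big\{R-1,\frac A\lambda\Big\}\,d\lambda=A\big(1+\ln(2R-2)\big).
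\]
For $R\ge2$ we have $1+\ln(2R-2)\le\frac52\ln R$, so $D_\epsilon\le120\,T\ln R$. This proves \eqref{eq:main}. Parts (a) and (b) follow from $D_\epsilon\le(R-1)\Lambda_\epsilon(\bar r)$ and Lemma~\ref{lem:basic}.

\emph{Part (c).} Consider the law-invariant coherent risk measure
\[
\rho(X)=\sup_{0<p\le1}\big\{\sqrt p\,\CVaR_p(X)+(1-\sqrt p)\,\E X\big\}.
\]
For $j=0,\dots,K-1$, place $8^j$ walls of half-width $2^{-j}$ on the line, all disjoint. The start is to the left of all walls and the goal is to their right. Then $K<R\le8^K$. Since $\rho(\mathbf 1_B)\le\sqrt{\Prob(B)}+\Prob(B)$ for every event $B$, we have $\phi=0$, so $D_\epsilon$ is finite.

Taking $p=2r/L$ gives $\rho(Z_{r,L})\ge\frac r2\sqrt{2r/L}$, so $\Lambda_\epsilon(r)\ge r^3/(2\epsilon^2)$. On any route each wall is spanned by some hop, and $r\mapsto r^3$ is superadditive. Hence $D_\epsilon\ge K/(2\epsilon^2)$.

Now let the robot wait once, for a time uniform on $[0,L]$, and then cross all the walls at unit speed. At any time, and for any $z>0$,
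\[
\Prob\big(\zeta(Y_t)>z\big)\le\frac1L\sum_{j:\,2^{-j}>z}2\cdot4^j\le\frac{a^2}{z^2},\qquad a^2:=\frac{8}{3L}.
\]
Thus $\CVaR_p(\zeta(Y_t))\le p^{-1}\int_0^pa\,u^{-1/2}du=2a/\sqrt p$ for all $p\in(0,1]$, and $\rho(\zeta(Y_t))\le4a$. This is at most $\epsilon$ when $L=43/\epsilon^2$. For small $\epsilon$ the travel time is below $1/\epsilon^2$, and so
\[
T_\epsilon\le\frac{44}{\epsilon^2}\le\frac{88D_\epsilon}{K}\le\frac{183D_\epsilon}{\ln R}.\qedhere
\]
\end{proof}

\subsection{CVaR, EVaR and TVD}

In part (c), time is saved by overlapping the crossings of walls of many different widths. For the three examples of \cite{dixit}, the logarithm disappears as $\epsilon$ approaches its critical value $\phi\bar r$. For $c\ge0$, let
\[
W(c)=\min_\gamma\sum_{r\in\gamma}\big((r-c)^+\big)^2 .
\]
The next lemma is a consequence of Fact~\ref{fact:cms}.

\begin{lem}[Integrated depth]\label{lem:area}
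Every $1$-Lipschitz path $y:[0,T]\to\mathbb R^n$ from $\Sset_1$ to $\Sset_R$ satisfies $\int_0^T(\zeta(y_t)-c)^+dt\ge W(c)$ for all $c\ge0$.
\end{lem}
\begin{proof} See \ref{app:area}. \end{proof}

\begin{thm}[Three tunneling laws]\label{thm:examples}
Fix the environment and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For $\rho=\CVaR_{1-\alpha}$, as $\epsilon\downarrow0$,
\[
T_\epsilon\sim D_\epsilon\sim\frac{1}{(1-\alpha)\,\epsilon}\ \min_\gamma\sum_{r\in\gamma}r^2 .
\]
\item[(b)] For $\rho=\EVaR_{1-\alpha}$, as $\epsilon\downarrow0$,
\[
T_\epsilon\sim D_\epsilon\sim\frac{2e\,m\,\bar r}{\ln\frac1{1-\alpha}}\ (1-\alpha)^{-\bar r/\epsilon}.
\]
\item[(c)] For $\rho=\mathrm{TVD}_\alpha$, we have $T_\epsilon=\infty$ if $\epsilon\le\alpha\bar r$. As $\epsilon\downarrow\alpha\bar r$,
\[
\frac{m\,\bar r^2}{24(\epsilon-\alpha\bar r)}\le T_\epsilon\le\frac{m\,\bar r^2}{\epsilon-\alpha\bar r}+O(1).
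\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $T_\epsilon\le D_\epsilon+C$, it suffices to bound $D_\epsilon$ from above and the duration $T$ of any plan from below.

\emph{(a)} Taking $z=0$ in the definition gives $\CVaR_\beta(Z_{r,L})\le r^2/(\beta L)$, with equality when $L\ge2r/\beta$. Hence $D_\epsilon\le W(0)/(\beta\epsilon)$ for small $\epsilon$.

Conversely, let $X\ge0$ satisfy $\CVaR_\beta(X)\le\epsilon$. A minimizing quantile $z$ lies in $[0,\epsilon]$, so $\E(X-\epsilon)^+\le\E(X-z)^+\le\beta\epsilon$. Apply this to $\zeta(Y_t)$ and integrate over time. Lemma~\ref{lem:area} gives $\beta\epsilon T\ge W(\epsilon)$, and $W(\epsilon)\to W(0)>0$.

\emph{(b)} Take $s=\kappa/\epsilon+1/r$ and $L=(2er/\kappa)e^{\kappa r/\epsilon}$, which exceeds $2r$ for small $\epsilon$. Then
\[
\ln\E e^{sZ_{r,L}}\le\E e^{sZ_{r,L}}-1\le\frac{2e^{sr}}{sL}\le\frac\epsilon r=s\epsilon-\kappa .
\]
So $\EVaR_\beta(Z_{r,L})\le\epsilon$, that is,
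\begin{equation}\label{eq:evarup}
\Lambda_\epsilon(r)\le\frac{2er}{\kappa}\,e^{\kappa r/\epsilon}.
\end{equation}
Sum this along a route with $m$ hops of half-width $\bar r$ and none wider. The narrower hops contribute terms of lower order, which gives the upper bound.

Conversely, let $X\ge0$ satisfy $\EVaR_\beta(X)\le\epsilon$, and let $\epsilon'>\epsilon$. There is $s>0$ with $\kappa+\ln\E e^{sX}<s\epsilon'$. Then $\lambda:=s-\kappa/\epsilon'$ is positive, and
\[
\E(e^{sX}-1)\le e^{\lambda\epsilon'}-1\le\lambda\epsilon'e^{\lambda\epsilon'}.
\]
For $x\ge0$, the inequality $e^u\ge e\,u^+$ gives
\[
e^{sx}-1\ge e^{\lambda x}\big(e^{\kappa x/\epsilon'}-1\big)\ge e\,\lambda e^{\lambda\epsilon'}(x-\epsilon')^+\big(e^{\kappa x/\epsilon'}-1\big).
\]
Combining the two displays eliminates $\lambda$. Letting $\epsilon'\downarrow\epsilon$, we obtain
\begin{equation}\label{eq:evarlow}
\E\big[(X-\epsilon)^+(e^{qX}-1)\big]\le\epsilon/e,\qquad q:=\kappa/\epsilon .
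\end{equation}

Every route has either a hop wider than $\bar r$ or at least $m$ hops of half-width $\bar r$. There are finitely many half-widths. So, for any fixed $b<\bar r$ close enough to $\bar r$, we have $W(c)\ge m(\bar r-c)^2$ on $[b,\bar r]$. Next, $\int_0^\infty q^2e^{qc}(x-c)^+dc=e^{qx}-1-qx$ for $x\ge0$. Thus, when $\epsilon<b$,
\[
(x-\epsilon)^+(e^{qx}-1)\ge(b-\epsilon)\int_b^{\bar r}q^2e^{qc}(x-c)^+\,dc\qquad\text{for all }x\ge0,
\]
since the right side vanishes for $x\le b$. Apply \eqref{eq:evarlow} to $\zeta(Y_t)$, integrate over time and use Lemma~\ref{lem:area}:
\[
\frac{\epsilon T}{e}\ge(b-\epsilon)\,m\int_b^{\bar r}q^2e^{qc}(\bar r-c)^2\,dc\sim\frac{2bm}{q}\,e^{q\bar r}.
\]
Letting $b\uparrow\bar r$ gives the matching lower bound.

\emph{(c)} We have $\mathrm{TVD}_\alpha(Z_{r,L})>\alpha r$ for all $L$, and $\mathrm{TVD}_\alpha(Z_{r,L})=\alpha r+r^2/L$ for $L\ge2r/\beta$. Thus $\Lambda_\epsilon(\bar r)=\infty$ when $\epsilon\le\alpha\bar r$. For $\epsilon$ slightly above $\alpha\bar r$, we have $\Lambda_\epsilon(\bar r)=\bar r^2/(\epsilon-\alpha\bar r)$, while $\Lambda_\epsilon(r_{ij})$ stays bounded if $r_{ij}<\bar r$ and is infinite if $r_{ij}>\bar r$. This gives the upper bound. By \eqref{eq:rate}, $n_{r_{ij}}=0$ almost surely whenever $r_{ij}>\bar r$. The route of Lemma~\ref{lem:route} therefore has no hop wider than $\bar r$, and so $24\,n_{\bar r}\ge m$. A second use of \eqref{eq:rate} gives the lower bound.
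\end{proof}

\subsection{Disturbance feedback policies}\label{sec:policy}

We now allow no randomness other than process noise. Consider
\begin{equation}\label{eq:sys}
y_{k+1}=y_k+h(u_k+\sigma\delta_k),\qquad y_0=-r,
\end{equation}
where $0<\sigma\le\frac13$ and the $\delta_k$ are independent and uniform on $\{-1,1\}$. The wall is $(-r,r)$, so $\zeta(y)=(r-|y|)^+$. A policy \emph{tunnels in $N$ steps} if $|u_k|\le1$ and $y_N\ge r$ hold surely, and $\rho(\zeta(y_k))\le\epsilon$ for $0\le k\le N$. We compare three policy classes:
\[
\text{causal: }u_k=u_k(\delta_0,\dots,\delta_{k-1}),\qquad
\text{affine: }u_k=\eta_k+\sum_{j<k}K_{k,j}\delta_j,\qquad
\text{SADF: }u_k=\eta_k+\sum_{j<k}K_{k-j}\delta_j .
\]
Let $N_{\rm causal}\le N_{\rm affine}\le N_{\rm SADF}$ be the least numbers of steps in which they tunnel. A tunneling SADF policy is a feasible point of an instance of Problem~1 in \cite{dixit}.

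\begin{thm}[SADF squares the horizon]\label{thm:policy}
Fix $\rho$, $r$, $\sigma$ and $\epsilon>\phi r$, and write $\Lambda=\Lambda_\epsilon(r)$. As $h\downarrow0$,
\begin{equation}\label{eq:aff}
\frac{\Lambda}{1+\sigma}\le\liminf hN_{\rm causal}\le\limsup hN_{\rm affine}\le\frac{2\Lambda+2r}{1-\sigma}.
\end{equation}
If also $\Lambda\ge4r$, then
\begin{equation}\label{eq:sadf}
\frac{\Lambda^2}{86}\le\liminf h^2N_{\rm SADF}\le\limsup h^2N_{\rm SADF}\le7\Lambda^2 .
\end{equation}
\end{thm}

\begin{proof}
Put $H=(1+\sigma)h\le\frac43h$ and $\delta_{-1}=0$. For the upper bounds we fix $L>\Lambda$, so that $\rho(Z_{r,L})<\epsilon$ by Lemma~\ref{lem:basic}, and let $L\downarrow\Lambda$ at the end.

\emph{Causal policies.} Interpolate the trajectory linearly, allotting time $H$ to each step. The result is a plan of duration $NH$ with tolerance $\epsilon+h$. Theorem~\ref{thm:main} gives $NH\ge\Lambda_{\epsilon+h}(r)$, and the right side tends to $\Lambda$.

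\emph{Affine policies.} Let $v=1-\sigma$ and $u_k=w_k-\sigma\delta_{k-1}$ with $|w_k|\le v$. Then $|u_k|\le1$ and
\[
y_k=-r+h\sum_{j<k}w_j+h\sigma\delta_{k-1}.
\]
The variable $U=\frac12+\sum_{j=0}^{M-1}2^{-j-2}\delta_j$ is uniform on the midpoints of $2^M$ equal subintervals of $[0,1]$. Take $w_k=0$ for the first $M$ steps, $w_k=-vU$ for the next $k_0=\lceil L/(vh)\rceil$ steps, and $w_k=v$ afterwards. This policy is affine.

In the first two phases the depth is at most $h$. Put $L'=vhk_0\in[L,L+h]$. In the last phase, $y_k$ can be coupled within distance $2^{-M}L'+h$ to a variable uniform on an interval of length $L'$. By \eqref{eq:density}, the risk is at most $\rho(Z_{r,L})+2^{-M}L'+h$. This is below $\epsilon$ for a large fixed $M$ and all small $h$. After $\lceil(L'+2r+h)/(vh)\rceil$ steps of the last phase, $y_k\ge r$ surely. Thus $hN\to(2L+2r)/v$, proving \eqref{eq:aff}.

\emph{SADF, upper bound.} Take $K_1=\frac13-\sigma$ and all other gains zero. With $k_0=\lceil(3L/(2h))^2\rceil$, take $\eta_k=-\frac13$ for $k<k_0$ and $\eta_k=\frac23$ afterwards. Then $|u_k|\le1$ and
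\[
y_k=-r+h\sum_{j<k}\eta_j+\frac h3\sum_{j=0}^{k-2}\delta_j+h\sigma\delta_{k-1}.
\]
The noise terms total at most $hk/3$ in absolute value. Hence $y_k\le-r$ for $k\le k_0$, and $y_k\ge r$ for $k\ge3k_0+6r/h$.

For $k>k_0$, the atoms of $\frac h3\sum_{j=0}^{k-2}\delta_j$ are $2h/3$ apart and have mass at most $k_0^{-1/2}$. Adding an independent variable uniform on $[-h/3,h/3]$ therefore gives a density bounded by $3/(2h\sqrt{k_0})\le1/L$. By \eqref{eq:density}, the risk is at most $\rho(Z_{r,L})+h$, which is below $\epsilon$ for small $h$. Thus $h^2N\to27L^2/4$.

\emph{SADF, lower bound.} Suppose an SADF policy tunnels in $N$ steps. The input bound forces $|\eta_k|\le1$ and $\sum_{j=1}^{N-1}|K_j|\le1$. So each $y_k-\E y_k$ is a sum of at most $N$ independent signs, with coefficients of the form $h(\sigma+K_1+\dots+K_i)$. These coefficients are at most $H$ in absolute value. The mean moves from $-r$ to at least $r$ in steps of at most $h$, so we can fix $k$ with $|\E y_k|\le h/2$.

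Sort the absolute values of the coefficients as $b_1\ge b_2\ge\cdots$, appending a zero if their number is odd. With independent signs $\delta_i',\delta_i''$, the variable $y_k-\E y_k$ has the law of
\[
X'-X''+\sum_i(b_{2i-1}-b_{2i})\delta_i',\qquad X'=\sum_ib_{2i}\delta_i',\quad X''=\sum_ib_{2i}\delta_i''.
\]
The remainder sum is at most $b_1\le H$ in absolute value. Hence
\begin{equation}\label{eq:sym}
\rho\big((r-|X'-X''|)^+\big)\le\epsilon+2h .
\end{equation}
The variables $X'$ and $X''$ are independent and identically distributed, with mean zero and variance at most $NH^2/2$.

For $0<s\le r$, let $f_s$ be the density of $X'$ plus an independent variable uniform on $[-s/2,s/2]$. Its variance is at most $\nu^2:=NH^2/2+r^2/12$. By Chebyshev's inequality it has mass at least $\frac34$ on $[-2\nu,2\nu]$. By the Cauchy--Schwarz inequality, $\int f_s^2\ge9/(64\nu)\ge1/(8\nu)$. Therefore
\[
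\E\big(s-|X'-X''|\big)^+=\int_{\mathbb R}\Prob\big(|X'-x|\le s/2\big)^2dx=s^2\int f_s^2\ge\frac{s^2}{8\nu}.
\]
Since $8\nu\ge2r$, Fact~\ref{fact:icx}, \eqref{eq:Z} and \eqref{eq:sym} give $\Lambda_{\epsilon+2h}(r)\le8\nu$. That is,
\[
\Lambda_{\epsilon+2h}(r)^2\le32NH^2+\tfrac{16}3r^2 .
\]
Now use $\frac{16}3r^2\le\Lambda^2/3$ and $H\le\frac43h$, and let $h\downarrow0$. We obtain $\liminf h^2N_{\rm SADF}\ge3\Lambda^2/256\ge\Lambda^2/86$.
\end{proof}

\begin{rmk}[Constraint tightening]\label{rmk:tight}
Theorem~\ref{thm:policy} concerns the exact risk constraints in Problem~1 of \cite{dixit}. The mixed-integer program solved there is more conservative: each scenario must account for a whole box of disturbances, and that box contains zero. For a fixed wall, the nominal trajectory must then have depth at most $\epsilon$ at every step. In \eqref{eq:sys} this excludes tunneling when $r>\epsilon+h/2$. The tightening was introduced for tractability, but it also gives a safety property that the exact problem lacks.
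\end{rmk}

\begin{rmk}[Replanning]\label{rmk:replan}
Suppose \eqref{eq:risk} is imposed afresh every $\Delta$ time units, conditionally on the observed path. At those instants the depth is known, so it must be at most $\epsilon$. It then never exceeds $\epsilon+\Delta/2$, and tunneling is impossible if $\Delta<2(\bar r-\epsilon)$. In contrast, consider a robot at the face of a single wall with $\Lambda_\epsilon(r)<\infty$ and $\Delta>2r$. In each period it can draw a delay uniform on $[0,\Lambda_\epsilon(r)]$, and cross if the delay is at most $\Delta-2r$. It meets every conditional constraint and eventually crosses with probability one.
\end{rmk}

\section{Numerical Results}\label{sec:num}

We evaluate the formulas at the parameters of the quadcopter example in \cite{dixit}, namely $\epsilon=0.04$ m and $\alpha\in\{0.8,0.99\}$. We take one wall of thickness $1$ m, the smallest dimension of the obstacle there, so $r=0.5$ m. For a robot that starts at the wall with speed limit $1$ m/s, Theorem~\ref{thm:main}(b) places the tunneling time between $\Lambda_\epsilon(r)$ and $\Lambda_\epsilon(r)+1$ seconds.

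Table~\ref{tab} lists the values; no simulation is involved. The EVaR ranges come from \eqref{eq:evarup} and from \eqref{eq:evarlow} applied to $Z_{r,L}$. At $\alpha=0.8$, the CVaR constraint permits a certain collision in about half a minute. The EVaR constraint with the same parameters delays it by more than $25$ years, and the TVD constraint forbids it.

\begin{table}[h!]
\centering
\begin{tabular}{||c|cccc||}
\hline
$\alpha$ & Expectation & CVaR & EVaR & TVD\\
\hline\hline
$0.8$ & $6.25$ & $31.25$ & $[8.0,\,9.3]\times10^{8}$ & $\infty$\\
\hline
$0.99$ & $6.25$ & $625$ & $[5.3,\,6.0]\times10^{24}$ & $\infty$\\
\hline
\end{tabular}
\caption{Dilution length $\Lambda_\epsilon(r)$ in meters, for $r=0.5$ m and $\epsilon=0.04$ m.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

A law-invariant coherent risk constraint on penetration depth allows one penetration to depth $r$ per dilution length $\Lambda_\epsilon(r)$ of possible travel, and no more. This gives the tunneling time for one wall up to travel time, and for many walls up to a further logarithmic factor that is optimal in general. It also identifies three ways to exclude tunneling: a risk measure with $\phi\bar r>\epsilon$, a tightening that constrains the nominal path, or sufficiently frequent replanning.

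Theorem~\ref{thm:rate} holds for any dynamics with a bounded rate of penetration. Our constructions, however, use a robot that can stop and turn instantly, and Theorem~\ref{thm:policy} treats one scalar system. We have not determined the exact constants for affine and SADF policies, or for TVD with several walls.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
The variable $Z_{r,L}=(r-L|V|)^+$ is nondecreasing in $r$, and so is the restriction $L\ge2r$. Hence $\Lambda_\epsilon$ is nondecreasing. As a function of $L$, the same variable is nonincreasing, convex and $\frac12$-Lipschitz. By coherence, $f(L)=\rho(Z_{r,L})$ has these three properties too. Continuity of $f$ shows that a finite infimum is attained.

Let $\varphi(p)=\rho(\mathbf 1_A)$ for $\Prob(A)=p$, so that $\varphi(p)\downarrow\phi$ as $p\downarrow0$. For $0<c<r$, \eqref{eq:Z} gives
\[
c\,\varphi\big(2(r-c)/L\big)\le f(L)\le r\,\varphi(2r/L).
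\]
Thus $f(L)\downarrow\phi r$ as $L\to\infty$, which proves both claims about finiteness.

Suppose $\epsilon>\phi r$ and $L>\Lambda_\epsilon(r)$. Choose $L'>L$ with $f(L')<\epsilon$. Convexity on $[\Lambda_\epsilon(r),L']$ gives $f(L)<\epsilon$. Finally, as $h\downarrow0$, the numbers $\Lambda_{\epsilon+h}(r)$ increase to some $L_*\le\Lambda_\epsilon(r)$. Continuity gives $f(L_*)\le\epsilon$, so $L_*=\Lambda_\epsilon(r)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:instant}}\label{app:instant}
\begin{proof}
On $[0,T]$ define
\[
G(t)=\int(t-\tau)^+\mu(d\tau)-\frac{Mt^2}{2T}-at,
\]
with $a$ chosen so that $G(T)=G(0)=0$. Since $\mu$ has no mass near the endpoints, $G'(0)=-a=G'(T)$. Extend $G$ and $\mu$ with period $T$, and call the extended measure $\tilde\mu$. Then $G$ is continuous, and $G''=\tilde\mu-(M/T)\,d\tau$ on $\mathbb R$ in the sense of distributions.

Let $t\in[0,T]$ be a global minimizer of $G$. For every $s\ge0$,
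\[
0\le G(t+s)+G(t-s)-2G(t)=\int(s-|t-\tau|)^+\,\tilde\mu(d\tau)-\frac{Ms^2}{T}.
\]
The nonzero translates of $\mu$ are supported outside $(-r,T+r)$. They do not contribute when $s\le r$, so we may replace $\tilde\mu$ by $\mu$.
\end{proof}

\section{Proof of Lemma~\ref{lem:route}}\label{app:route}
\begin{proof}
\emph{Cutting the path.} Fix $0<r_0<\min_{i\ne j}r_{ij}$ and put $f(t)=\max\{\zeta(y_t),r_0\}$. Let $t_0=0$. Given $t_{j-1}<T$, let $t_j$ be the first $t\in(t_{j-1},T]$ with
\[
t-t_{j-1}=0.3\max_{[t_{j-1},t]}f,
\]
or $t_j=T$ if there is none. Write $I_j=[t_{j-1},t_j]$ and $d_j=\max_{I_j}f$. Every piece has length at most $0.3\,d_j$, with equality except possibly for the last. As $d_j\ge r_0$, there are finitely many pieces.

\emph{Three hops per piece.} Fix $j$. Form a graph whose vertices are the rooms that are nearest to $y_t$ for some $t\in I_j$. Join two rooms if their distance is at most $2d_j$. The times at which a given room is nearest form a closed set, and these sets cover the interval $I_j$. If two of the sets meet, their rooms are adjacent. Hence the graph is connected.

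Let $c$ be the position at the middle time of $I_j$. Each room of the graph has a point within $1.15\,d_j$ of $c$. Any three such points satisfy
\[
|z_1-z_2|^2+|z_1-z_3|^2+|z_2-z_3|^2\le3\sum_{i=1}^3|z_i-c|^2\le9(1.15\,d_j)^2<3(2d_j)^2 .
\]
So among any three vertices, two are adjacent. On a shortest path with four or more edges, the first, third and fifth vertices would be pairwise nonadjacent. The graph therefore has diameter at most three.

Choose a nearest room at each time $t_j$. The first is $\Sset_1$ and the last is $\Sset_R$. The rooms chosen at the two ends of $I_j$ can be joined by at most three hops of half-width at most $d_j$. Concatenate these walks and erase loops to obtain a route.

\emph{Counting.} Fix $r>0$. Call a piece \emph{deep} if it contains a time with $\zeta(y_t)\ge r$, and let $J$ be the number of deep pieces. A hop of half-width at least $r$ comes from a piece with $d_j\ge r$ and $d_j>r_0$, and such a piece is deep. So there are at most $3J$ of these hops.

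Now select a time of depth at least $r$ in the first, ninth, seventeenth, \dots\ deep piece. Two consecutive selected times are separated by seven complete deep pieces, each of length at least $0.3\,r$. They are thus at least $2.1\,r$ apart. Hence $n_r\ge J/8$, and $3J\le24\,n_r$.
\end{proof}

\section{Proof of Lemma~\ref{lem:area}}\label{app:area}
\begin{proof}
Let $F=\{z:\zeta(z)\le c\}$, so that $\dist(z,F)=(\zeta(z)-c)^+$. Sample the path on a grid of mesh at most $\eta$ that includes $0$ and $T$. Let $\tilde y$ be the linear interpolant of the samples, whose speed is at most one. Let $P$ consist of one nearest point of $F$ for each sample. Then $P$ contains both endpoints of the path, and comparison with the nearest grid time gives
\[
\dist(\tilde y_t,P)\le(\zeta(y_t)-c)^++\eta .
\]
By Fact~\ref{fact:cms}, some sequence $(p_i)$ in $P$ joins the endpoints and satisfies
\[
\frac14\sum_i|p_i-p_{i-1}|^2\le\int_0^T(\zeta(y_t)-c)^+dt+\eta T .
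\]
Assign to each $p_i$ a room within distance $c$ of it, using $\Sset_1$ and $\Sset_R$ at the two ends. If consecutive points receive different rooms, at half-width $r$, then $\frac12|p_i-p_{i-1}|\ge(r-c)^+$. Erasing repetitions and loops leaves a route, so the left side is at least $W(c)$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\end{document}
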